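# The Capacity of Robust Key Agreement over an Alternating Link with Long Packets and Vanishing Error

Claude

*Autonomous unpublished manuscript*

*Abstract*—Two parties take turns sending a total of $n$ packets. An adversary reads each packet as it is sent and may replace up to $t$ of them. The parties want identical keys of large entropy, which need not be secret. For long packets and vanishing probability of disagreement, we show that the capacity, measured in packets, is within $4$ of $\max\{0,\ n-7t/2,\ 3n/4-5t/2\}$. This gives the exact asymptotic key rate at every corruption fraction. The outer bound holds for every packet length, and the matching scheme runs in polynomial time.

## I. INTRODUCTION

Parties who need a common random seed often do not care which seed they get, or who else knows it. Chan, Cai and Grant [1] formulated this problem for a two-way network in which an adversary may replace $t$ messages in total. They showed that agreeing on a key can be easier than transmitting one, and asked for the capacity. They gave inner bounds, but no matching converse at positive rates. Their multi-round bound requires more than $2t+1$ messages in every round.

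We study the opposite extreme, the usual model of a conversation. Each of $n$ rounds carries one packet, and the direction alternates. No round can be protected on its own, and the adversary can impersonate either party for $t$ consecutive turns. We keep the unbounded adversary of [1, Section II] and allow a vanishing probability of disagreement. For long packets and $t/n\to\tau$, we prove that the capacity per transmitted bit tends to

$$
c(\tau)=\begin{cases}1-\frac72\tau, & 0\le\tau\le\frac14,\\[2pt] \frac34-\frac52\tau, & \frac14\le\tau\le\frac3{10},\\[2pt] 0,&\tau\ge\frac3{10}.\end{cases}
$$

Sending one key in each direction achieves $1-4\tau$. At $\tau=1/4$, where this rate reaches zero, an eighth of the traffic can still be turned into key.

Common randomness capacities for stochastic sources and channels were obtained in [2], [3]. One-way transmission against a causal adversary has capacity $1-2\tau$ over large alphabets [4]. In interactive coding [5], exchanging prescribed inputs with a fixed speaking order is impossible from $\tau=1/4$ onwards [6], [7]. Consensus capacity [8] also requires agreement on an outcome that an adversary may influence, but concerns a dishonest sender on a memoryless broadcast channel. None of these results gives the rate in our problem.

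Several of our tools have familiar origins. The converse splices executions together, as in impossibility proofs for Byzantine agreement [9]. The scheme represents data by subspaces, following Kötter and Kschischang [10]. It also uses fresh hashes and confidence counters of the kind found in interactive coding [11], [12]. The main new difficulty is that the parties must sometimes accept data supplied by the adversary. We determine how much.

Section II gives the model and the main theorem. Section III proves the outer bound, and Section IV constructs the scheme.

*Notations:* Logarithms are binary. The bracket $[\mathcal E]$ is $1$ if $\mathcal E$ holds and $0$ otherwise. The span of a vector $\mathbf y$ is $\langle\mathbf y\rangle$.

## II. PROBLEM FORMULATION

There are $n$ rounds, each carrying one packet of $m$ bits. Alice sends in odd rounds and Bob in even rounds. This is the multi-round model of [1] with one message per round.

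A party's *view* consists of the packets it has sent and received. Each packet is drawn, using fresh private coins, from a distribution that depends on the sender's view. The keys $K_1$ and $K_2$ are functions of the final views of Alice and Bob. There is no shared randomness at the start.

Eve sees each packet when it is sent and may replace it before delivery. She makes at most $t$ replacements. She has unlimited computing power but does not know future coins. For a given scheme, let

$$
\epsilon=\sup_E\Pr\nolimits_E(K_1\ne K_2),\qquad H=\inf_E H_E(K_1\mid K_1=K_2),
$$

where $E$ ranges over Eve's strategies.

*Definition 1:* A rate $R$ is admissible for $(n,t)$ if there are schemes, indexed by $m\to\infty$, with $\epsilon\to0$ and $\liminf H/m\ge R$. The capacity $C(n,t)$ is the supremum of admissible rates.

Define

$$
F(n,t)=\max\left\{0,\ n-\frac{7t}2,\ \frac{3n}4-\frac{5t}2\right\}.
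$$

*Theorem 1 (Capacity):* For all integers $n\ge1$ and $t\ge0$,

$$|C(n,t)-F(n,t)|\le4.$$

In particular, $C(n,\lfloor\tau n\rfloor)/n\to c(\tau)$.

## III. OUTER BOUND

In this section $n=2N$. *Time $j$* is the moment at which each party has $j$ packets left to send, so time runs from $N$ down to $0$.

### A. Commitment to a Key

Let $U$ be a party's view at some time. Continue that party from $U$, with its incoming packets supplied by an arbitrary causal strategy $\sigma$ that has no budget constraint. Put

$$
\eta(U)=\min_v\max_\sigma\Pr(\text{the party's key is not }v),
$$

and let $v(U)$ be a fixed minimizer. Thus $\eta(U)$ is small when nothing the party hears later is likely to change its key.

*Lemma 1:* Suppose an attack makes at most $t-j$ replacements before time $j$. Let $U,V$ be the two views at time $j$. Then each of $\mathbb E\eta(U)$, $\mathbb E\eta(V)$ and $\Pr(v(U)\ne v(V))$ is at most $18\epsilon$.

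*Proof:* Given $(U,V)$, let $\delta$ be the largest conditional probability of disagreement that Eve can obtain with $j$ further replacements. She knows both views, so $\mathbb E\delta\le\epsilon$. It suffices to show that $\delta\le1/18$ implies $\eta(U),\eta(V)\le3\delta$ and $v(U)=v(V)$.

Call a string of $j$ incoming packets for a party *decisive for $v$* if, on that string, the party outputs $v$ with probability greater than $2/3$.

Let Eve feed either party by any strategy $\sigma$. Let $x$ be the string this party sends, and $K$ its key. Eve delivers $x$ unchanged, so she uses at most $j$ replacements. Given $x$, the other party's key is independent of $K$, with a law $p_x$ that depends only on $x$. Hence $\mathbb E(1-p_x(K))\le\delta$, and

$$
\Pr(x\text{ is not decisive for }K)\le3\delta. \tag{1}
$$

Suppose two input strings for the same party are decisive for different values $v,v'$. Among all such pairs, for either party, choose one whose first difference occurs in the latest possible round. Run the party on both strings with the same coins. Its outgoing strings $x,x'$ agree up to that round.

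By (1), $x$ is decisive for $v$ with probability greater than $2/3-3\delta\ge1/2$. The same holds for $x'$ and $v'$. Both events therefore occur for some choice of coins. Then $x\ne x'$, and their first difference occurs in a later round, a contradiction.

Decisive strings exist for both parties by (1). Feeding Alice a decisive string and applying (1) shows that the two parties' decisive strings have the same value $v$. By (1) again, either party outputs $v$ with probability at least $1-3\delta>1/2$ under every $\sigma$. ∎

The constant in Lemma 1 does not depend on the number of remaining rounds.

### B. Impersonation Attacks

*Theorem 2 (Outer bound):* Let $n=2N$ and $3N\ge5t$. For every $m$, every scheme with $\epsilon<1$ satisfies

$$
H\le m\left(F(n,t)+\tfrac12\right)+1+\frac{73\epsilon}{1-\epsilon}\,nm .
$$

*Proof:* Put $s=\max(0,2t-N)$, so $s\le t/3$. Define

$$
j_1=2t-s,\quad j_2=j_3+s,\quad j_3=\left\lfloor\frac{3t-s}2\right\rfloor,\quad j_4=t,\quad j_5=t-s.
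$$

Then $N\ge j_1\ge j_2\ge j_3\ge j_4\ge j_5$. Construct two coupled executions.

- *Execution 0* has no tampering. Let $U_0$ be Alice's view at time $j_4$.
- *Execution 1* coincides with Execution 0 until time $j_2$, after which Alice uses independent coins. Between times $j_2$ and $j_3$, Bob receives and sends exactly the packets he does in Execution 0, and Alice hears him correctly. After time $j_3$, Bob also uses independent coins and there is no tampering. Let $U_1,V_1$ be the views of Alice and Bob at time $j_5$.

Eve can produce Execution 1 with at most $s=t-j_5$ replacements, by simulating the Alice of Execution 0. Lemma 1 therefore bounds each of

$$
\mathbb E\eta(U_0),\quad \mathbb E\eta(U_1),\quad \mathbb E\eta(V_1),\quad \Pr(v(U_1)\ne v(V_1))
$$

by $18\epsilon$.

*First attack.* Let the real Alice play her part in Execution 0 and the real Bob play his part in Execution 1. Eve simulates the other two parts. No replacement is needed until time $j_3$. She then replaces the packets going to Alice until time $j_4$, and those going to Bob until time $j_5$. The cost is at most

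$$(j_3-j_4)+(j_3-j_5)\le t.$$

The real parties reach $U_0$ and $V_1$, with the joint law constructed above. Their later coins are fresh, so

$$
\Pr(v(U_0)\ne v(V_1))\le\mathbb E\eta(U_0)+\epsilon+\mathbb E\eta(V_1)\le37\epsilon. \tag{2}
$$

*Second attack.* Let the real Alice play her part in Execution 1, and let the real Bob play his part only until time $j_1$. Eve simulates everything else in both executions. She replaces the packets going to Alice from time $j_1$ to time $j_5$, at cost at most $j_1-j_5=t$. Alice reaches $U_1$, so (2) gives

$$
\Pr(K_1\ne v(U_0))\le18\epsilon+18\epsilon+37\epsilon=73\epsilon. \tag{3}
$$

Fix Eve's coins so that (3) still holds. The view $U_0$ is now a function of Alice's packets before time $j_2$ and Bob's packets before time $j_1$. The number of these packets is

$$
2N-j_1-j_2\le n-\frac{7t}2+\frac s2+\frac12=F(n,t)+\frac12 .
$$

Conditioned on agreement, $K_1$ therefore lies in a fixed set of size at most $2^{m(F(n,t)+1/2)}$, except with probability at most $73\epsilon/(1-\epsilon)$. It takes at most $2^{nm}$ values altogether. Conditioning on membership in this set proves the bound. ∎

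## IV. INNER BOUND

*Theorem 3 (Inner bound):* There is an absolute constant $\gamma$ with the following property. If $n\ge3t+4$, $m\ge2$ and $m\ge\gamma n^3\log m$, then some scheme, running in time polynomial in $m$, has

$$
\epsilon\le\gamma n^2/m^2,\qquad H\ge\left(F(n,t)-\tfrac72\right)\left(m-\gamma n^3\log m\right).
$$

### A. Examples

The following examples are only motivation.

*Example 1 (Direct key transmission):* Let $n=400$ and $t=100$. Each party sends $200$ packets, and Eve can replace half of either stream. A code for one direction alone carries nothing. Theorems 2 and 3 give $46.5\le C(400,100)\le50.5$.

*Example 2 (Meeting halfway):* Use about $n-3t$ rounds to exchange random vectors, and suppose Eve replaces $e$ of those going to Alice. The parties then move their spans towards each other, one dimension at a time. If they meet halfway, about $e/2$ dimensions of the result come from Eve. Suppose each further replacement can delay Alice by only one step. It then shifts the meeting point by half a dimension, and the total loss is

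$$e/2+(t-e)/2=t/2.$$

This suggests the rate $n-3t-t/2$.

To realize this idea, we restrict how a party may react to a packet. A forged packet can then do only limited harm, whatever it contains.

### B. Spaces and Moves

Each packet consists of a header and a payload in $\mathbb F^M$, where $\mathbb F$ is a large finite field. Put $k=n-3(t+1)\ge1$.

In the first $k$ rounds, the senders transmit independent uniform payloads $\mathbf x_1,\dots,\mathbf x_k$. Let $X$ be their span. The *loss* of a subspace $S$ is

$$\ell(S)=\dim S-\dim(S\cap X)=\dim\big((S+X)/X\big).$$

For $k$-dimensional spaces, $d(S,T)=k-\dim(S\cap T)$ is a metric, and $|\ell(S)-\ell(T)|\le d(S,T)$. Write $S\preceq T$ if $S\subseteq(S\cap T)+X$. This implies $\ell(S)\le\ell(T)$.

*Lemma 2:* Let $S,T$ have dimension $k$, and let $\mathbf y\in T\setminus S$. There is a $k$-dimensional space $S^*\subseteq S+\langle\mathbf y\rangle$ such that

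1. $d(S^*,T)=d(S,T)-1$;
2. $\ell(S^*)\le\ell(S)+[T\not\preceq S]-[S\not\preceq T]$;
3. if $S\preceq T$, then $S^*\preceq T$.

In particular, $\ell(S^*)\le\max(\ell(S),\ell(T))$.

*Proof:* Let $I=S\cap T$. If $S\not\preceq T$, choose a hyperplane $W$ of $S$ containing $I+(S\cap X)$, so that $\ell(W)=\ell(S)-1$. Otherwise choose any hyperplane $W$ of $S$ containing $I$. Put $S^*=W+\langle\mathbf y\rangle$.

Then $S^*\cap T=I+\langle\mathbf y\rangle$, which gives 1 and 3. Adding $\mathbf y$ raises the loss by at most one. It does not raise it if $T\preceq S$, since then $\mathbf y\in W+X$. This gives 2. The last claim follows from 2 if $S\not\preceq T$, and from 3 otherwise. ∎

After round $k$, each party maintains:

- a $k$-dimensional *current space* $S$;
- a $k$-dimensional *alternative* $R$, with $d(S,R)\le1$;
- an integer *height* $q\ge-2$;
- a *lock* bit.

Initially $S$ is the span of the $k$ payloads in the party's view, completed to dimension $k$ with unit vectors if necessary. Also $R=S$, and the party is unlocked. The sender of round $k+1$ has height $1$ and the receiver has height $0$. Each party's key is its final space $S$.

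On receiving a packet after round $k$, a party makes one *legal move*.

- At height $q\ge-1$, it moves *Up* to $q+2$ or *Down* to $q-1$.
- When moving Down from $0$, it may keep $R$ or set $R=S$. If unlocked, it may instead set $R$ to any $k$-dimensional subspace of $S+\langle\mathbf y\rangle$, where $\mathbf y$ is the received payload. Any move from $0$ then clears the lock.
- At height $-2$, it *chooses*: it either keeps $S,R$ or exchanges them, goes to height $0$, and may set its lock.

A party at height $-2$ draws its next payload uniformly from either $R$ or $S+R$. Which of these it uses is part of its preceding move. At other heights it draws uniformly from $S$.

A move is *forged* if the packet that caused it was replaced, and *clean* otherwise. Forged moves may be arbitrary legal moves. For now, we prescribe clean moves using the history of both parties. Section IV-D shows that the headers supply enough information to do this.

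### C. Analysis

Divide the last $3(t+1)$ rounds into *frames* of three rounds. In a frame, one party $P$ makes moves 1 and 3, and the other party $Q$ makes move 2. The roles alternate between frames. Let $f_i$ indicate that move $i$ is forged, and put $f=f_1+f_2+f_3$.

Every move changes the mover's height by $-1$ modulo $3$. At the start of a frame we therefore have

$$q_P=3z,\qquad q_Q=3w-2,\qquad z,w\ge0.$$

Primes refer to the start of the next frame, while the letters $P,Q$ keep their meaning. Thus $w'$ is $z$ plus the number of Up moves by $P$. If $w=0$, then $z'=0$. Otherwise $z'=w-1+[Q\text{ moves Up}]$. The space $S_P$ does not change during the frame.

Let $\mathbf y$ be the first payload sent in the frame. In this subsection we assume:

**(G)** The vectors $\mathbf x_i$ are linearly independent. In every frame, $\mathbf y$ lies outside each of $S_P,S_Q$ that does not contain the space from which $\mathbf y$ was drawn.

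We keep a *ledger* consisting of a number $\mu\ge\max(\ell(S_P),\ell(S_Q))$ and one of three modes. Each mode defines a potential $\Psi$, which measures progress towards agreement, and a potential $\Theta$, which controls the loss.

**Agreed mode.** Here $S_P=S_Q=S$ and $w\ge1$. If $P$ is locked, then $\ell(R_P)\le\mu$. Put

$$G=\lfloor|q_P-q_Q|/3\rfloor,\qquad \iota=[z=0\text{ and }P\text{ is unlocked}],$$

$$
\Psi=\frac{2\min(q_P,q_Q)-\max(q_P,q_Q)+1}3,\qquad \Theta=2\ell(S)+2\mu+G+\iota .
$$

When $z=0$, we have $\Psi=1-w$ and $G=w-1$.

**Paired mode.** Here $z=w=0$ and $\{S_Q,R_Q\}=\{S_P,O\}$ for a space $O$ with $\ell(O)\le\mu$. We allow $O=S_P$. If $P$ receives $\mathbf y$, it can legally set $R_P=O$. Put

$$
\Psi=-1,\qquad\Theta=2\ell(S_P)+2\mu+[\ell(O)>\ell(S_P)].
$$

**Apart mode.** The ledger also contains *targets* $T_P,T_Q$ of loss at most $\mu$, and bits $b,h$. Informally, $b$ means that $P$ has been delayed, and $h$ means that Eve selected $R_Q$. We require:

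- Either $T_P=S_P$, or else $z=0$, $b=1$ and $T_P=R_P$.
- If $w\ge1$, then $T_Q=S_Q$ and $h=0$. If $w=0$, then $T_Q\in\{S_Q,R_Q\}$ and $\ell(R_Q)\le\mu+h$.
- If $b=0$, then $P$ is unlocked and $h=0$. In this case $\mathbf y$ is drawn from $S_Q+R_Q$ when $w=0$ and $T_Q=S_P$, and from $T_Q$ otherwise.

Put $\bar z=\max(z,b)$, $\bar w=\max(w,1)$ and $D=d(T_P,T_Q)$. Let $\chi=0$ if $w=0$, $S_Q\preceq T_P$ and $R_Q\preceq T_P$, and let $\chi=1$ otherwise. Define

$$
\Psi=-\bar z-\bar w-D,
$$
$$
\Theta=\ell(T_P)+\ell(T_Q)+\max(\bar z,\chi)+\bar w-1+h+2\mu .
$$

An apart ledger with $\bar z=D=0$ is immediately relabelled. If $w\ge1$, it becomes agreed, which raises $\Psi$ by one and preserves $\Theta$. If $w=0$, it becomes paired. This is valid because $P$ is unlocked and (G) gives $O\subseteq S_P+\langle\mathbf y\rangle$. It preserves $\Psi$ and does not raise $\Theta$, since $\chi=0$ implies $\ell(O)\le\ell(S_P)$.

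*Proposition 1:* Under (G), clean moves can be prescribed so that every frame starting with a valid ledger ends with one, and

$$
\mu'\ge\mu,\qquad \Psi'\ge\Psi+1-f,\qquad\Theta'\le\Theta+f. \tag{4}
$$

*Proof:* We treat the three modes in turn. Unless stated otherwise, $\mu'=\mu$.

**1) Agreed mode.** A clean receiver moves Up if its height is below the sender's, and Down otherwise. Nobody moves from height $-2$ during this frame, so $S$ does not change.

Before each move, the sender's height $p$ and the receiver's height $q$ satisfy $p-q\equiv1\pmod3$. The possible changes are as follows.

| Position | Move | Change in $2\min-\max$ | Change in $G$ |
|---|---|---|---|
| $p>q$ | Up (prescribed) | $+1$ or $+4$ | $0$ or $-1$ |
| $p>q$ | Down | $-2$ | $0$ |
| $p<q$ | Down (prescribed) | $+1$ | $0$ |
| $p<q$ | Up | $-2$ | $+1$ |

Hence the expression defining $\Psi$ in this mode increases by at least $1-f$.

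Suppose $w'\ge1$. The ledger remains agreed, and $Q$ is unlocked. Only a forged Up can increase $G$. If $\iota'=1$, then $Q$ moved Down from $1$. Either that move was forged, or $P$ had just made a forged Down from $0$. Thus $G'+\iota'\le G+f$, proving (4).

Suppose $w'=0$. Then $z=0$, and both moves of $P$ were forged Downs, so $f\ge2$. We have $G=w-1$ and $z'\le w-1+f_2$. The expression defining $\Psi$ now equals $-1-z'$.

- If $z'\ge1$, pass to apart mode with both targets $S$ and $b'=h'=1$. Then $\Psi'=-1-z'$ and
$$\Theta'=2\ell(S)+2\mu+z'+1\le\Theta+f.$$
- If $z'=0$, pass to paired mode, with $O$ the new alternative of $P$ and $\mu'=\mu+\iota$. We have $\ell(O)\le\mu'$, because a locked party can only keep its alternative or replace it by $S$. The party $Q$ is unlocked, and by (G) the next payload together with $S$ spans a space containing $O$. Finally, $\Psi'=-1$ and
$$\Theta'\le2\ell(S)+2\mu+2\iota+1\le\Theta+2.$$

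**2) Paired mode.** The clean moves are:

1. $P$ moves Down and sets $R_P=O$.
2. $Q$ chooses $S_P$ as its current space and locks.
3. $P$ moves Up if it is at height $-1$ and either $f_1=1$ or the two current spaces are now equal. Otherwise it moves Down.

We have $z'=0$ and $w'\le2$. Moreover, $w'=2$ requires $f_1=f_3=1$. There are three outcomes.

*(a) The current spaces are equal and $w'\ge1$.* Pass to agreed mode. The alternative of $Q$ is $S_P$ or $O$, so its loss is at most $\mu$. We have $\Psi'=1-w'\ge-f$. Also $G'=w'-1\le f_1f_3$ and $\iota'\le f_2$. This proves (4).

*(b) $w'=0$ and $f_1=0$.* Both parties now hold the pair $\{S_P,O\}$. The ledger remains paired, since $Q$ may keep its alternative at its next move. A frame with no forgery has outcome (a), so $f\ge1$. Exchanging the roles of $S_P$ and $O$ changes $\Theta$ by at most one, because their losses differ by at most one. This proves (4).

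*(c) All other cases.* Pass to apart mode with both targets $S_P$, $b'=1$ and $h'=[w'=0]$. Then

$$\Psi'=-1-\bar w',\qquad\Theta'=2\ell(S_P)+2\mu+\bar w'+h'.$$

It suffices to show that $f\ge\bar w'+1$. If $w'=0$, then $f_1=1$, which forces $f_3=1$. If $w'\ge1$, the current spaces differ, so $f_2=1$. Two clean moves of $P$ would then both be Down, so $f_1+f_3\ge1$. Both are forged if $w'=2$. The inequality follows.

**3) Apart mode.** If $z=0$, define a space $T^*$ as follows. When $b=1$, let $T^*=T_P$. When $b=0$, relabelling ensures that $S_P=T_P\ne T_Q$, and (G) gives $\mathbf y\in T_Q\setminus S_P$. In that case obtain $T^*$ by applying Lemma 2 to $S_P,T_Q,\mathbf y$. In both cases

$$
d(S_P,T^*)\le1,\qquad\ell(T^*)\le\mu,\qquad\bar z+D=1+d(T^*,T_Q). \tag{5}
$$

The clean moves are:

1. $P$ moves Down, setting $R_P=T^*$ if $z=0$.
2. $Q$ moves Down if $w\ge1$. If $w=0$, it chooses $T_Q$ and does not lock.
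3. $P$ moves Up if it is at height $-1$ and $f_1=1$. Otherwise it moves Down. If it reaches $-2$, it draws its next payload from $S_P+R_P$ when $R_P$ equals the current space of $Q$, and from $R_P$ otherwise.

Keep the ledger in apart mode, and relabel it afterwards if necessary. The target of $Q$ is unchanged. If $w'=0$ and $f_1=0$, the new target of $P$ is $T^*$, and we say that $T^*$ is *retained*. Otherwise the new target of $P$ is $S_P$. Put

$$
b'=\max\big(f_2[w=0],\,f_3[w'=0]\big),\qquad h'=f_1[w'=0],\qquad\mu'=\mu+hf_2 .
$$

The new ledger is valid. The party $Q$ can end up locked or away from its target only by a forged choice, which sets $b'=1$. Its loss is at most $\mu+hf_2$. If $h'=1$, then $f_3=1$ and hence $b'=1$. If $b'=0$ and $w'=0$, both moves of $P$ were clean, so its next payload has the required distribution.

*The bound on $\Psi'$.* From the rules for $Q$,

$$
\bar z'\le\bar w-1+f_2+f_3[w'=0],\qquad\bar z'\le\bar w. \tag{6}
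$$

We claim that

$$
\bar w'+D'+f_3[w'=0]\le\bar z+D+f_1+f_3. \tag{7}
$$

If $z\ge1$, then $D'=D$ and $1\le w'\le z+f_1+f_3$, which gives (7). If $z=0$, we have

$$
\bar w'+h'\le1+f_1f_3. \tag{8}
$$

When $T^*$ is retained, $\bar w'=1$ and $D'=d(T^*,T_Q)$. When it is not retained, $f_1+f_3\ge1$, and

$$D'\le d(T^*,T_Q)+1,\qquad \bar w'+f_3[w'=0]\le f_1+f_3.$$

The last inequality holds because $w'\in\{0,2\}$ then requires both moves of $P$ to be forged. In either case (5) gives (7). Adding (7) to the first inequality of (6) proves $\Psi'\ge\Psi+1-f$.

*The bound on $\Theta'$.* Let $\Delta$ be the change in the loss of $P$'s target. Then

$$
\Theta'-\Theta=\Delta+A+B+h(2f_2-1),
$$

where

$$A=\max(\bar z',\chi')-\bar w,\qquad B=\bar w'+h'-\max(\bar z,\chi).$$

By (6), $A\le0$. Also $h(2f_2-1)\le f_2$. There are four cases.

- If $z\ge1$, then $\Delta=0$ and $B\le f_1+f_3$.
- If $z=0$ and $b=1$, then $\Delta\le\max(f_1,f_3)$, and (8) gives $B\le f_1f_3$. Their sum is at most $f_1+f_3$.
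- If $z=b=0$ and $T^*$ is not retained, then $\Delta=0$ and $B\le1+f_1f_3=f_1+f_3$.
- If $z=b=0$ and $T^*$ is retained, then $h=0$ and $B=1-\chi$. Lemma 2 gives $\Delta\le\chi-[S_P\not\preceq T_Q]$. Hence
$$\Theta'-\Theta\le1-[S_P\not\preceq T_Q]+A.$$
This suffices unless $f=0$ and $S_P\preceq T_Q$. In that event $T^*\preceq T_Q$ by Lemma 2, so $\chi'=0$. Also $\bar z'=\bar w-1$, so $A=-1$.

In every case $\Theta'\le\Theta+f$. ∎

*Proposition 2:* Suppose (G) holds and the clean moves are as prescribed. Then both parties finish with the same space $S$, and

$$
\dim(S\cap X)\ge\max\left\{n-\frac{7t}2-\frac72,\ \frac{3n}4-\frac{5t}2-\frac{11}4\right\}. \tag{9}
$$

*Proof:* Suppose Eve makes $e$ replacements in the first $k$ rounds. The initial spaces are at distance at most $e$. Each party's loss is at most the number of replaced packets it received. The two losses therefore sum to at most $e$, and their maximum $\mu_0$ is at most $(k+1)/2$.

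Start in apart mode with the current spaces as targets, $b=h=0$ and $\mu=\mu_0$, relabelling if necessary. Since $z=0$ and $w=1$,

$$\Psi\ge-1-e,\qquad\Theta\le e+1+2\mu_0.$$

There are $t+1$ frames and at most $t-e$ forged moves. By (4), at the end

$$\Psi\ge0,\qquad\Theta\le t+1+2\mu_0.$$

Only the agreed mode permits $\Psi\ge0$, so the spaces are equal. If $L$ is their loss, then

$$2L+2\mu\le t+1+2\mu_0.$$

Using $\mu\ge\mu_0$ gives $L\le(t+1)/2$. Using $\mu\ge L$ gives $L\le(t+k+2)/4$. Substituting these bounds in $\dim(S\cap X)=k-L$ proves (9). ∎

### D. Headers and Key Entropy

*Proof of Theorem 3:* Take $|\mathbb F|=2^u$ with $u=\lceil3\log m\rceil$. A packet holds $\lfloor m/u\rfloor$ field elements, and leftover bits are ignored. Regard packets and payloads as coefficient lists of polynomials of degree less than $m$.

A party's *vector list* consists of the payloads it has sent or received and its completion vectors. It has at most $2n$ entries. In each round after round $k$, the sender first draws its payload. It then draws $4n$ independent uniform points of $\mathbb F$ and puts the following in the header:

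- the points;
- the evaluations at these points of every earlier packet in its view, and of every vector in its list, including the new payload;
- its past moves and spaces, with each space described by coefficients relative to its vector list.

This takes $O(n^3)$ field elements, leaving $M=\lfloor m/u\rfloor-O(n^3)$ for the payload. We have $M>2k$ if $\gamma$ is large enough.

Suppose the packet arrives unchanged. All the packets and vectors being compared were fixed before the points were drawn. By comparing evaluations with its own view, the receiver identifies the earlier replacements, except with probability at most $nm/|\mathbb F|$.

The two vector lists together span a space of dimension at most $4n$. While the evaluation map has a nonzero kernel on this space, each new point reduces that kernel, except with probability at most $m/|\mathbb F|$. The full evaluation map is therefore injective on the space, except with probability at most $4nm/|\mathbb F|$.

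Outside these events, the receiver knows all past moves and replacements, and has an isomorphic copy of all the vectors and spaces involved. This includes $X$, since each $\mathbf x_i$ is in one of the lists. The ledger and the prescribed move depend only on this information and can be computed by Gaussian elimination. The receiver knows its own spaces and the received payload, so it can carry out the move on the actual vectors.

Each party applies this procedure to every packet received after round $k$. If the procedure does not return a legal move, it makes a fixed legal move. Forged moves are thus always legal.

Condition (G) fails with probability $O(n/|\mathbb F|)$, because a uniform vector lies in a given proper subspace with probability at most $1/|\mathbb F|$. Hence, under every attack, the hypotheses of Proposition 2 hold on an event $\mathcal G$ of probability at least $1-\beta$, where $\beta=O(n^2/m^2)\le1/2$. In particular, $\epsilon\le\beta$.

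Let $r$ be the ceiling of the right side of (9). If $r\le0$, the claimed entropy bound is trivial, so assume $r\ge1$. Fix a $k$-dimensional space $V$. If $\dim(V\cap X)\ge r$, then some $r\times k$ matrix of rank $r$ maps $(\mathbf x_1,\dots,\mathbf x_k)$ to $r$ vectors of $V$. For a fixed matrix these vectors are independent and uniform, whatever Eve does. A union bound gives

$$
\Pr(K_1=V,\ \mathcal G)\le|\mathbb F|^{rk}\,|\mathbb F|^{-r(M-k)}=2^{-ru(M-2k)}.
$$

Since $\mathcal G$ implies agreement,

$$
H_E(K_1\mid K_1=K_2)\ge(1-\beta)\big(ru(M-2k)-1\big)\ge r\big(m-O(n^3\log m)\big).
$$

Finally, $r\ge F(n,t)-7/2$. ∎

*Proof of Theorem 1:* Theorem 3 gives $C(n,t)\ge F(n,t)-7/2$ when $n\ge3t+4$. For smaller $n$ we have $F(n,t)\le3$, and the same bound is trivial.

The capacity is nondecreasing in $n$ and nonincreasing in $t$. Put $N=\lceil n/2\rceil$. If $3N\ge5t$, Theorem 2 gives

$$C(n,t)\le F(2N,t)+\tfrac12\le F(n,t)+\tfrac32.$$

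Otherwise, apply Theorem 2 with the smaller budget $t_0=\lfloor3N/5\rfloor$. Since $t_0\ge(3N-4)/5$, we have $F(2N,t_0)\le14/5$, and so $C(n,t)<4$. ∎

## V. CONCLUSION

For an alternating link with long packets and vanishing error, we have determined the robust key agreement capacity to within four packets, and hence the asymptotic rate at every corruption fraction. In the scheme, about $3t$ packets pay for agreement. When $n\ge4t$, a further $t/2$ are lost to data that Eve can force into the key. The outer bound shows that no scheme has a smaller total cost, up to an additive constant.

The outer bound also applies to zero-error schemes and to short packets, but we have not shown that it is tight in those cases. We also leave open the capacity with several packets per round.
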